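# OSGOOD'S CONDITION AND STRONG CONVERGENCE OF THE INERTIAL PROJECTION METHOD FOR SPLIT EQUILIBRIUM PROBLEMS WITH INTERIOR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Ogbuisi's inertial projection method converges in norm when strong pseudomonotonicity is imposed on the second bifunction of a split equilibrium problem instead of the first. We work under the usual assumptions, non-summable step sizes and an interior-point condition. For each nonzero coupling operator $A$ and each growth modulus $\omega$ of the second bifunction at its solution, we give a necessary and sufficient condition for norm convergence on all such problems. It holds for every $A$ exactly when $\int_0 dr/\omega(r)=\infty$, which is Osgood's condition. Large gaps in the spectrum of $A^*A$ relax this requirement and can remove it. A different exact criterion is obtained when the second problem is a convex minimization problem with quadratic growth.

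**Keywords.** Split equilibrium problem; Inertial method; Strong convergence; Osgood condition; Landweber iteration.

## 1. INTRODUCTION

Consider real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C\subset H_1$, $Q\subset H_2$, and a nonzero bounded linear operator $A:H_1\to H_2$. For a bifunction $f$ on $C$, put $EP(f,C)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. The *split equilibrium problem* for bifunctions $f_1$ on $C$ and $f_2$ on $Q$ asks for a point of
$$\Omega=\{x\in EP(f_1,C):Ax\in EP(f_2,Q)\}.$$

Hieu [1] gave a weakly convergent method for this problem that uses only projections and subgradients. Ogbuisi [2] added inertia and a step size that does not depend on $\|A\|$. His scheme is the following.

**Algorithm 1.1.** Take $x_0,x_1\in C$, $\lambda_1>0$, $\mu\in(0,1)$ and sequences such that

1. $\rho_n\ge\rho>0$, $\beta_n>0$ and $0\le\varepsilon_n\le1$;
2. $\sum\beta_n/\rho_n=\infty$, $\sum\beta_n\varepsilon_n/\rho_n<\infty$ and $\sum\beta_n^2<\infty$;
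3. $\{\tau_n\}$ and $\{\theta_n\}$ are nondecreasing, $0\le\theta_n\le1$ and $0<\tau_n\le\bar\tau<1/2$.

*Step 1.* Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $u_n=P_Q(Aw_n)$. Choose $v_n\in\partial_{\varepsilon_n}f_2(u_n,\cdot)(u_n)$, and let
$$\gamma_n=\frac{\beta_n}{\max\{\rho_n,\|v_n\|\}},\qquad y_n=P_{Q_n}(u_n-\gamma_nv_n),$$
where $Q_n=\{y:\langle y-u_n,Aw_n-u_n\rangle\le0\}\supset Q$.

*Step 2.* Put $q_n=w_n+\lambda_nA^*(y_n-Aw_n)$, $z_n=P_Cq_n$ and
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|y_n-Aw_n\|^2}{\|A^*(y_n-Aw_n)\|^2}\Big\},$$
with $\lambda_{n+1}=\lambda_n$ if the denominator vanishes.

*Step 3.* Choose $g_n\in\partial_{\varepsilon_n}f_1(z_n,\cdot)(z_n)$, and let
$$\alpha_n=\frac{\beta_n}{\max\{\rho_n,\|g_n\|\}},\qquad h_n=P_{C_n}(z_n-\alpha_ng_n),\qquad x_{n+1}=(1-\tau_n)x_n+\tau_nh_n,$$
where $C_n=\{x:\langle x-z_n,q_n-z_n\rangle\le0\}\supset C$.

We have bounded $\varepsilon_n$ and restored the condition $\sum\beta_n/\rho_n=\infty$ of [1], which is missing from [2].

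The strong convergence statement [2, Theorem 3.2] takes $f_1$ to be strongly pseudomonotone. Then $EP(f_1,C)$ is a single point, so the second problem has no role in determining the solution. (That statement also bounds $\alpha_n$ away from zero, although $\alpha_n\to0$. We do not use it.) This suggests a question.

> *Does Algorithm 1.1 converge in norm if $f_2$, rather than $f_1$, is strongly pseudomonotone?*

The question is nontrivial even for $C=H_1$, $Q=H_2$, $f_1=0$ and $f_2(y,y')=\langle F(y),y'-y\rangle$ with $F$ strongly monotone. The method is then an inertial form of the Landweber iteration $x\mapsto x-tA^*F(Ax)$.

For Lipschitz $F$, norm convergence of the plain iteration can be obtained by the argument of Hanke, Neubauer and Scherzer [3]. Kindermann [4] treats gradient methods under generalizations of their cone condition. Cegielski, Reich and Zalas [5] obtain strong convergence for split problems from regularity assumptions, with $A$ of closed range. On the negative side, monotone and convex dynamics may converge only weakly [6, 7, 8], even with inertia [9]. We know of no earlier result that locates the boundary for strongly monotone $F$ and an operator $A$ with non-closed range.

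We determine this boundary when some solution is interior in the sense of condition B1 below, which covers the unconstrained case above. Let $\sigma_A(s)$ be the smallest spectral value of $|A|=(A^*A)^{1/2}$ that is at least $s$. Let $\omega$ bound the growth of $f_2$ at its solution. In the example, this means $\|F(y)\|=O(\omega(\|y-\bar y\|))$ near the zero $\bar y$ of $F$. Under the standing assumptions of Section 3, Theorems 3.1 and 3.2 show that norm convergence is guaranteed if and only if
$$I(A,\omega):=\int_0^{\|A\|}\frac{\sigma_A(s)^2}{\omega(\sigma_A(s))}\,\frac{ds}{s^2}=\infty.\tag{1.1}$$

For the Volterra operator, for instance, (1.1) is the Osgood condition $\int_0dr/\omega(r)=\infty$ from the uniqueness theory of differential equations. The modulus $r\log(1/r)$ therefore suffices. For each $a>1$, norm convergence fails for some strongly monotone $F$ with modulus of continuity $O(r\log^a(1/r))$. Section 4 gives the corresponding criterion for minimization.

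## 2. PRELIMINARIES

A bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *strongly pseudomonotone* if the conclusion can be improved to $f(y,x)\le-\nu\|x-y\|^2$ with a fixed $\nu>0$. It is *strongly monotone* if $f(x,y)+f(y,x)\le-\nu\|x-y\|^2$. When $f(x,x)=0$, the inclusion $v\in\partial_\varepsilon f(x,\cdot)(x)$ means that $\langle v,y-x\rangle\le f(x,y)+\varepsilon$ for all feasible $y$.

We write $E$ for the spectral measure of $|A|$, and $\Sigma$ for its nonzero spectrum. We say that $A$ has *bounded gaps* if $\sigma_A(s)/s$ is bounded on $(0,\|A\|]$. The letter $K$ denotes constants that may change from line to line.

A *gauge* is a nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(r)/r$ is nonincreasing and at least $1$. It is continuous and satisfies $\omega(cr)\le c\,\omega(r)$ for $c\ge1$. The function $\phi(r)=r^2/\omega(r)$ is increasing. Only small values of $r$ matter, and $\omega(0+)>0$ is allowed.

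**Lemma 2.1.** [10] *If nonnegative sequences satisfy $a_{n+1}\le a_n-b_n+c_n$ and $\sum c_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

The next lemma is the usual interior-point argument for Fejér sequences; see [10].

**Lemma 2.2.** *If $\|a-p\|^2\le\|b-p\|^2+c$ whenever $\|p-\bar p\|\le r$, then $\|a-\bar p\|^2\le\|b-\bar p\|^2+c-2r\|a-b\|$.*

*Proof.* For $a\ne b$, take $p=\bar p+r(b-a)/\|b-a\|$. □

**Lemma 2.3.** *Let $S$ be a continuous monotone map on a Euclidean space with $S0=0$, and let $R>0$. There is a monotone operator $\tilde S$, with closed graph and nonempty convex values in the ball $\{\|v\|\le R\}$, such that*

(i) *$Sy\in\tilde Sy$ whenever $\|Sy\|\le R$;*

(ii) *each $v\in\tilde Sy$ equals $Sy'$ for some $y'$ with $\|y'\|\le\|y\|$.*

*Proof.* Let $N$ be the normal cone operator of the ball, and put $\tilde S=(S^{-1}+N)^{-1}$. Since $0\in\operatorname{dom}S^{-1}\cap\operatorname{int}\operatorname{dom}N$, Rockafellar's sum theorem shows that $\tilde S$ is maximal monotone. Its range is bounded, so it is defined everywhere; see [10] for both facts. Assertion (i) is clear. If $v\in\tilde Sy$, then $y=y'+tv$ with $v=Sy'$ and $t\ge0$. As $\langle y',v\rangle\ge0$, (ii) follows. □

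**Lemma 2.4.** (Hardy–Littlewood [11]) *If $a\in\ell^2(\mathbb Z)$, then the sequence $j\mapsto\sup_{m\ge0}\frac1{2m+1}\sum_{|i-j|\le m}|a_i|$ belongs to $\ell^2(\mathbb Z)$.*

## 3. MAIN RESULTS

Both bifunctions are subject to the assumptions of [1, 2] on their feasible sets.

- **A1.** $f$ is pseudomonotone and vanishes on the diagonal.
- **A2.** $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,y)$ is weakly sequentially upper semicontinuous.
- **A3.** The selected subgradients are bounded whenever their base points are bounded (cf. [1, Remark 3]).
- **A4.** If $x$ is a solution and $f(y,x)=0$, then $y$ is a solution.

We also consider the following conditions, with constants $r_0,\nu,L>0$ and a gauge $\omega$.

- **B1.** There is $\bar x\in\Omega$ such that the closed balls of radius $r_0$ about $\bar x$ and $\bar y=A\bar x$ lie in $EP(f_1,C)$ and $Q$, respectively.
- **B2.** $f_2(y,\bar y)\le-\nu\|y-\bar y\|^2$ for all $y\in Q$.
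- **B3.** $f_2(y,y')\le Lr\omega(r)$ whenever $0<r\le r_0$ and $\|y-\bar y\|,\|y'-\bar y\|\le r$.

Strong pseudomonotonicity of $f_2$ implies B2.

We first remove the inertia, using weights of the kind employed by Attouch and Cabot [12]. Put
$$d_n=x_n-x_{n-1},\qquad\eta_n=\tau_n\theta_n,\qquad\kappa_n=\sum_{j\ge n}\prod_{i=n}^j\eta_i\in[0,1],\qquad p_n=x_n+\kappa_nd_n.$$
Let $a_n=(1+\kappa_{n+1})\tau_n\in[\tau_1,1]$. Since $\kappa_n=\eta_n(1+\kappa_{n+1})$,
$$d_{n+1}=\eta_nd_n+\tau_n(h_n-w_n),\qquad p_{n+1}-p_n=a_n(h_n-w_n),\qquad\|p_n-w_n\|\le\|d_n\|.\tag{3.1}$$
Define also
$$t_n=a_n\lambda_n\gamma_n,\qquad T_n=\sum_{j<n}t_j,\qquad\xi_n=\sum_{j<n}t_jv_j,\qquad\iota_n=p_{n+1}-p_n+t_nA^*v_n.$$
Under B2,
$$\psi_n:=\langle v_n,u_n-\bar y\rangle+\varepsilon_n\ge-f_2(u_n,\bar y)\ge\nu\|u_n-\bar y\|^2.\tag{3.2}$$

**Lemma 3.1.** *Assume A1–A4, B1 and B2.*

(i) *The sequences $\{x_n\}$ and $\{v_n\}$ are bounded, and $T_n\to\infty$. The sequences $t_n^2$, $t_n\varepsilon_n$, $t_n\psi_n$, $\|d_n\|^2$ and $\|\iota_n\|$ are summable.*

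(ii) *For every bounded subset of $H_1$ there is a summable sequence $\zeta_n\ge0$ such that, for all $q$ in that subset,*
$$\|p_{n+1}-q\|^2\le\|p_n-q\|^2-2t_n\langle v_n,u_n-Aq\rangle+\zeta_n.\tag{3.3}$$

(iii) *We have $x_n\rightharpoonup x^+\in\Omega$ with $Ax^+=\bar y$. For $X_n=p_n-x^+$, the limit $\ell=\lim\|X_n\|$ exists, $AX_n\to0$, and $\sum t_n\|AX_n\|^2<\infty$.*

(iv) *As $n\to\infty$ and $s\to0$, we have $\|E[0,s)X_n\|\le s\|\xi_n\|+o(1)$.*

*Proof.* (i) Put $\delta_n=2\beta_n\varepsilon_n/\rho_n+\beta_n^2$. For $p\in EP(f_1,C)$ we have $f_1(z_n,p)\le0$ and
$$\|h_n-p\|^2\le\|z_n-\alpha_ng_n-p\|^2\le\|q_n-p\|^2+2\alpha_nf_1(z_n,p)+\delta_n.$$
Averaging the case $p=\bar x$ with the conclusion of Lemma 2.2 gives
$$\|h_n-\bar x\|^2\le\|q_n-\bar x\|^2-r_0\|h_n-q_n\|+\alpha_nf_1(z_n,\bar x)+\delta_n.$$
Let $l_n=\|u_n-Aw_n\|+\|y_n-u_n+\gamma_nv_n\|$. Lemma 2.2, applied to both projections in Step 1, gives
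$$\|y_n-\bar y\|^2\le\|Aw_n-\bar y\|^2-2r_0l_n-2\gamma_n\psi_n+\delta_n.$$

The sequence $\{\lambda_n\}$ decreases to a limit that is at least $\min\{\lambda_1,\mu/\|A\|^2\}$. Hence, for large $n$, we have $\mu\lambda_n\le\lambda_{n+1}$ and therefore $\lambda_n\|A^*(y_n-Aw_n)\|^2\le\|y_n-Aw_n\|^2$. Expanding the square yields
$$\|q_n-\bar x\|^2\le\|w_n-\bar x\|^2+\lambda_n\big(\|y_n-\bar y\|^2-\|Aw_n-\bar y\|^2\big).$$
Altogether, $\|h_n-\bar x\|^2\le\|w_n-\bar x\|^2-\Delta_n+(1+\lambda_1)\delta_n$ for large $n$, where
$$\Delta_n=r_0\|h_n-q_n\|-\alpha_nf_1(z_n,\bar x)+2\lambda_n(r_0l_n+\gamma_n\psi_n)$$
is a sum of nonnegative terms.

We use an energy of the type in [2, 13]. With $\varphi_n=\|x_n-\bar x\|^2$,
$$\varphi_{n+1}=(1-\tau_n)\varphi_n+\tau_n\|h_n-\bar x\|^2-\tfrac{1-\tau_n}{\tau_n}\|d_{n+1}\|^2,$$
$$\|w_n-\bar x\|^2=\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+\theta_n(1+\theta_n)\|d_n\|^2.$$
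Thus $\Gamma_n=\varphi_n-\eta_n\varphi_{n-1}+\|d_n\|^2$ satisfies, for large $n$,
$$\Gamma_{n+1}\le\Gamma_n-(1/\bar\tau-2)\|d_{n+1}\|^2-\tau_1\Delta_n+(1+\lambda_1)\delta_n.$$
Since $\varphi_{n-1}\le2\varphi_n+2\|d_n\|^2$, we have $\Gamma_n\ge(1-2\bar\tau)\varphi_n$. By Lemma 2.1, $\{x_n\}$ is bounded and $\sum(\|d_n\|^2+\Delta_n)<\infty$.

By A3, $\{v_n\}$ and $\{g_n\}$ are bounded, so $t_n$ and $\alpha_n$ are comparable to $\beta_n/\rho_n$. Finally, (3.1) gives $\|\iota_n\|\le\|h_n-q_n\|+\lambda_1\|A\|l_n$. This proves (i).

(ii) The quantity $\|Ap_n-u_n\|\le\|A\|\|d_n\|+l_n$ is square summable. Expanding $p_{n+1}=p_n-t_nA^*v_n+\iota_n$ gives (3.3) with $\zeta_n=K(\|\iota_n\|+t_n^2+t_n\|Ap_n-u_n\|)$.

(iii), (iv) By (i), $p_n+A^*\xi_n$ converges in norm to some $\tilde p$. Put $x^+=\bar x+P_{\ker A}(\tilde p-\bar x)$. Then $Ax^+=\bar y$ and
$$X_n+A^*\xi_n\to\tilde p-x^+\in(\ker A)^\perp.\tag{3.4}$$
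Since $\|E[0,s)A^*\|\le s$, this proves (iv). Taking $q=x^+$ in (3.3) shows that $\ell$ exists. From (3.2) and the proof of (ii) we get $\sum t_n\|AX_n\|^2<\infty$. Moreover,
$$\big|\|AX_{n+1}\|^3-\|AX_n\|^3\big|\le K\big(t_n\|AX_n\|^2+t_n^2+\|\iota_n\|\big).$$
Hence $\|AX_n\|$ converges, and its limit is zero because $T_n\to\infty$. By (3.4), $P_{\ker A}X_n\to0$ as well. Thus $X_n\rightharpoonup0$ and $x_n\rightharpoonup x^+$.

Since $\|z_n-h_n\|\le\beta_n$ and $\|h_n-x_n\|\le\|d_{n+1}\|/\tau_1$, we have $z_n\rightharpoonup x^+\in C$. From $\sum\Delta_n<\infty$ and $\sum\alpha_n=\infty$ we obtain $\limsup f_1(z_n,\bar x)=0$. Conditions A1 and A2 give $f_1(x^+,\bar x)=0$, and A4 gives $x^+\in\Omega$. □

**Theorem 3.1.** *Assume A1–A4 and B1–B3. If $I(A,\omega)=\infty$, then every sequence generated by Algorithm 1.1 converges strongly to a point of $\Omega$. For $\omega(r)=\max\{1,r\}$, condition B3 may be omitted.*

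*Proof.* Suppose that $\ell>0$, and put $P_n=1+\sum_{j<n}t_j\|v_j\|$. If $\{P_n\}$ were bounded, $\{p_n\}$ would converge in norm. Hence $P_n\to\infty$.

Let $s_n=\ell/(2P_n)$. Lemma 3.1(iv) gives $\limsup\|E[0,s_n)X_n\|\le\ell/2$. Thus $\|E[s_n,\infty)X_n\|\ge\ell/2$ for large $n$, and so $\|AX_n\|\ge\ell\sigma_A(s_n)/2$. Consequently the numbers
$$r_n=\|u_n-\bar y\|+\tfrac2\ell\|AX_n\|+\sqrt{\varepsilon_n}$$
satisfy $r_n\ge\sigma_A(s_n)$ for large $n$. By Lemma 3.1 and (3.2), $\sum t_nr_n^2<\infty$.

We claim that $\|v_n\|\le K\omega(r_n)$ for large $n$. If $2r_n\le r_0$ and $v_n\ne0$, test the subgradient inequality at $u_n+r_nv_n/\|v_n\|$. By B3,
$$r_n\|v_n\|\le2Lr_n\omega(2r_n)+\varepsilon_n\le(4L+1)r_n\omega(r_n).$$
If $2r_n>r_0$, or if $\omega(r)=\max\{1,r\}$, the claim follows from the boundedness of $\{v_n\}$.

Therefore, for large $n$,
$$(P_{n+1}-P_n)\,\phi(\sigma_A(s_n))\le t_n\|v_n\|\,\phi(r_n)\le Kt_nr_n^2.$$
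The function $P\mapsto\phi(\sigma_A(\ell/(2P)))$ is nonincreasing, so summation shows that it is integrable at infinity. The substitution $s=\ell/(2P)$ gives $I(A,\omega)<\infty$, a contradiction. □

For the converse we move unit mass through a sequence of coordinate planes, an idea that goes back to [6, 7, 8]. The first lemma transfers a continuous curve to the algorithm, in the spirit of Güler [14].

**Lemma 3.2.** *Let $C=H_1$, $Q=H_2$ and $f_1=0$. Suppose that a bifunction $f$ on $H_2$, in the role of $f_2$, satisfies A1–A4 and B1–B3 with $\bar x=0$. Let $Z:[0,\infty)\to(\ker A)^\perp$ be Lipschitz, with $\|Z\|=1$ and $\dot Z=-A^*V$ almost everywhere for a bounded $V$. Suppose that, for an integrable $\chi\ge0$,*
$$\langle v-V(t),y-AZ(t)\rangle\ge-\varepsilon-\chi(t)\quad\text{whenever }v\in\partial_\varepsilon f(y,\cdot)(y).\tag{3.5}$$
*Then for every choice of parameters there are $R\ge1$ and $x_0=x_1$ such that no run of Algorithm 1.1 with $f_2(y,y')=Rf(y/R,y'/R)$ converges strongly.*

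*Proof.* Dilation preserves A1–A4 and B1–B3. After a time shift we may assume $\int_0^\infty\chi\le1/16$. Put $Z_R(t)=RZ(t/R)$ and $x_0=x_1=Z_R(0)$.

Here $u_n=Aw_n$, $\iota_n=0$ and $\|h_n-w_n\|\le K_0\beta_n$ with $K_0=\lambda_1\|A\|$. By (3.1),
$$\|d_{n+1}\|^2\le\tfrac12\|d_n\|^2+\tfrac12K_0^2\beta_n^2,\qquad\text{so}\qquad\sum\|d_n\|^2\le K_0^2\sum\beta_n^2.$$
Let $p(t)$ be the piecewise affine curve with $p(T_n)=p_n$. Since $v_n\in\partial_{\varepsilon_n/R}f(u_n/R,\cdot)(u_n/R)$, (3.5) gives, almost everywhere on $(T_n,T_{n+1})$,
$$\frac12\frac d{dt}\|p-Z_R\|^2\le\varepsilon_n+R\chi(t/R)+\|A\|\big(\|v_n\|+\sup\|V\|\big)\big(\|d_n\|+K_0\beta_n\big).$$
Integrate, using $t_n\le\lambda_1\beta_n/\rho_n$ and $t_n\|v_n\|\le\lambda_1\beta_n$. We obtain $\|p-Z_R\|^2\le R^2/8+K$, with $K$ independent of $R$ and of the run.

For large $R$, it follows that $\|p_n-Z_R(T_n)\|\le R/2$, and hence $\operatorname{dist}(p_n,\ker A)\ge R/2$ for all $n$. But the weak limit $x^+$ lies in $\ker A$. □

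The building block is a monotone rotation of the plane that comes to rest on an axis.

**Lemma 3.3.** *For $0<c\le1$ there is a monotone map $M_c:\mathbb R^2\to\mathbb R^2$ such that*
$$M_c(a,b)=\frac{ca}{ca+b}\,(b,-a)\qquad(a,b\ge0,\ 0<a^2+b^2\le1).$$
*It is $K/c$-Lipschitz and satisfies $\|M_c(y)\|\le K\min\{\|y\|,1\}$, with an absolute constant $K$.*

*Proof.* Let $(r,\vartheta)$ be the polar coordinates of $y=(a,b)$. Define $m(\vartheta)$ on the four successive quadrants as $ca/(ca+b)$, $0$, $|\sin\vartheta|$ and $1$. Then $m$ is continuous and $|m'|\le1/c$. Also $m'\le0$ except in the third quadrant, where $m'\le1$. Put
$$N(y)=m(\vartheta)(b,-a)+(\min\{a,0\},\min\{b,0\}).$$
The symmetric part of the Jacobian of the first term has eigenvalues $0$ and $-m'$. The Jacobian of the second term is positive semidefinite, and equals the identity in the third quadrant. Hence the Lipschitz map $N$ is monotone, and $\|N(y)\|\le2r$. Now set
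$$M_c(y)=\min\{(3-r)_+,1\}\,N(y)+12\min\{(r-1)_+,2\}\,y/r.$$
Differentiating the first cutoff contributes a matrix of norm at most $6$, and only for $2<r<3$. The last term has a symmetric positive semidefinite Jacobian, whose eigenvalues on that annulus are at least $6$. So $M_c$ is monotone. The bounds follow from the formula. □

**Lemma 3.4.** *Let $\mu_1\ge\mu_2\ge\dots>0$. There is a Lipschitz curve $(Z_k(t))_{k\ge1}$, $t\ge0$, on the unit sphere of $\ell^2$, with nonnegative coordinates, such that*
$$\dot Z_k=\mu_{k-1}\frac{Z_{k-1}^2}{Z_{k-1}+Z_k}-\mu_k\frac{Z_kZ_{k+1}}{Z_k+Z_{k+1}},\qquad\int_0^\infty Z_k^2\,dt\le\frac4{\mu_k}.$$
*Here $0/0=0$, and the first term is absent for $k=1$.*

*Proof.* Replace each coordinate in the denominators by its absolute value. The resulting vector field is globally Lipschitz on $\ell^2$ and orthogonal to $Z$. Start from the first unit vector. The norm is conserved, and $\dot Z_k\ge-\mu_k|Z_k|$ keeps the coordinates nonnegative.

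Fix $k$, and write $a=Z_k$, $b=Z_{k+1}$, $m=a/(a+b)$ and $\Phi=\mu_kmab$. Then $\frac d{dt}\sum_{j\le k}Z_j^2=-2\Phi$, so $\int\Phi\le1/2$. Moreover,
$$\dot a\ge-\mu_kmb,\qquad\dot b\ge\mu_k(ma-b).$$
If $b<a$, then $m\ge1/2$ and
$$(ab)'\ge\mu_k(ma^2-ab-mb^2)\ge\tfrac12\mu_ka^2-3\Phi.$$
If $b\ge a$, then $\Phi\ge\mu_ka^2/2$, and so $(a^2)'\ge-2\Phi\ge\tfrac12\mu_ka^2-3\Phi$.

Thus the Lipschitz function $\min\{a^2,ab\}$, which takes values in $[0,1/2]$, has derivative at least $\mu_ka^2/2-3\Phi$ almost everywhere. Integration gives $\mu_k\int a^2\le4$. □

**Theorem 3.2.** *Suppose that $I(A,\omega)<\infty$, and let $C=H_1$, $Q=H_2$ and $f_1=0$. For every choice of parameters there are a strongly monotone $f_2$ and a starting point such that A1–A4 and B1–B3 hold, but every run of Algorithm 1.1 converges only weakly.*

*If $A$ has bounded gaps, one can take $f_2(y,y')=\langle F(y),y'-y\rangle$, where $F$ is strongly monotone and $\|F(y)-F(y')\|\le K\omega(\|y-y'\|)$ for all $y\ne y'$.*

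*Proof.* **Scales.** Since $I(A,\omega)<\infty$, we have $\inf\Sigma=0$. Put $\sigma_1=\|A\|$ and $\sigma_{k+1}=\max(\Sigma\cap(0,\sigma_k/5])$. On $(\sigma_{k+1},\sigma_k]$ we have $\sigma_A(s)\ge\sigma_k/5$, hence $\phi(\sigma_A(s))\ge\phi(\sigma_k)/25$. It follows that
$$\sum_k\frac{\sigma_k^2}{\sigma_{k+1}\omega(\sigma_k)}<\infty.\tag{3.6}$$
Multiplying $\omega(\sigma_k)$ by a sufficiently slowly decreasing null sequence, we find weights $b_k$ with
$$b_k\downarrow0,\qquad0<b_k\le\omega(\sigma_k),\qquad\sum_k\frac{\sigma_k^2}{\sigma_{k+1}b_k}<\infty.\tag{3.7}$$

Choose unit vectors $e_k\in\operatorname{ran}E[\sigma_k/2,2\sigma_k]$. These spectral intervals are disjoint, so the vectors $\hat e_k=\sigma_kA|A|^{-2}e_k$ are orthogonal and have norm at most $2$. Define $U:H_2\to\ell^2$ by $Uy=(\langle y,\hat e_k\rangle)_k$. Then $\|U\|\le2$ and $A^*\hat e_k=\sigma_ke_k$.

Apply Lemma 3.4 with $\mu_k=\sigma_{k+1}b_k$, and put $Z=\sum Z_ke_k$. Then $UAZ=(\sigma_kZ_k)_k$, and
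$$\int_0^\infty\|AZ\|^2dt\le16\sum_k\sigma_k^2/\mu_k<\infty.\tag{3.8}$$

**The operator.** Let $\Pi_k$ project $\ell^2$ onto the plane of the coordinates $k,k+1$. With $c_k=\sigma_{k+1}/\sigma_k$, define monotone maps into these planes by
$$B_k(y)=b_kM_{c_k}(\Pi_ky/\sigma_k).$$
Along the curve,
$$B_k(UAZ)=\frac{b_kZ_k}{Z_k+Z_{k+1}}(c_kZ_{k+1},-Z_k),\qquad\|B_k(UAZ)\|\le b_kZ_k.$$
Hence $V=U^*\sum_kB_k(UAZ)$ is bounded, and $\dot Z=-A^*V$.

Away from the curve, $\sum B_k$ may be too large, so we truncate it in blocks. The nonempty sets $J_j=\{k:2^{-j-1}<b_k\le2^{-j}\}$ are finite. The map $S_j=\sum_{k\in J_j}B_k$ acts on a finite-dimensional coordinate space $L_j$. Each coordinate occurs in at most two planes and in at most two of the spaces $L_j$. In particular, $\|S_j(UAZ)\|\le2^{1-j}$.

Let $\tilde S_j$ be given by Lemma 2.3 with radius $2^{1-j}$, and put
$$B(y)=\Big\{\sum_jv^j:\ v^j\in\tilde S_j(P_{L_j}y)\Big\}.$$
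This operator is monotone, $B(0)=\{0\}$, and $V\in U^*B(UAZ)$. Its values are nonempty, convex and contained in one compact set. A diagonal argument shows that its graph is sequentially closed under weak convergence of the arguments and norm convergence of the values.

We claim that
$$\|y\|\le r,\quad v\in B(y)\quad\Longrightarrow\quad\|v\|\le K\omega(r).\tag{3.9}$$
If $\sigma_k\ge r$ throughout $J_j$, then $b_k/\sigma_k\le\omega(r)/r$ there. Lemma 2.3(ii) gives $\|v^j\|\le K(\omega(r)/r)\|P_{L_j}y\|$. By the bounded overlap, these blocks contribute at most $K\omega(r)$. Every other block contains an index with $\sigma_k<r$, so that $2^{-j-1}<\omega(r)$. For those blocks, the bounds $\|v^j\|\le2^{1-j}$ sum to at most $8\omega(r)$. This proves (3.9).

**The bifunction.** Put
$$F(y)=y+U^*B(Uy),\qquad f(y,y')=\max_{v\in F(y)}\langle v,y'-y\rangle.$$
Then $f$ is strongly monotone and $f(0,\cdot)=0$, which gives A1, A4, B1 and B2. The compactness and closedness properties of $B$, together with the weak upper semicontinuity of $y\mapsto\langle y,y'-y\rangle$, give A2. Since $f(y,y+\cdot)$ is the support function of $F(y)$, we have $\partial_\varepsilon f(y,\cdot)(y)=F(y)$ for every $\varepsilon\ge0$. Thus (3.9) gives A3 and B3. For $v\in F(y)$, monotonicity of $B$ yields
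$$\langle v-V,y-AZ\rangle\ge\langle y,y-AZ\rangle\ge-\tfrac14\|AZ\|^2.$$
By (3.8), Lemma 3.2 applies. Weak convergence follows from Lemma 3.1.

**Bounded gaps.** In this case $\inf c_k>0$. Take $b_k=\min_{i\le k}2^{i-k}\omega(\sigma_i)$. Then $b_{k+1}\le b_k/2$ and
$$\frac{\sigma_k}{b_k}\le\sum_{i\le k}\Big(\frac25\Big)^{k-i}\frac{\sigma_i}{\omega(\sigma_i)},$$
so (3.7) follows from (3.6). We now use the single-valued map $B=\sum_kB_k$, without truncation. By Lemma 3.3,
$$\|B_ky-B_ky'\|\le Kb_k\min\{\|\Pi_k(y-y')\|/\sigma_k,1\}.$$
Let $r=\|y-y'\|$. The terms with $\sigma_k\ge r$ contribute at most $K\omega(r)$ by the bounded overlap, and the others do so by geometric decay. Hence $\|By-By'\|\le K\omega(r)$. The rest of the argument is unchanged, and the dilation in Lemma 3.2 preserves this bound. □

Call a pair $(A,\omega)$ *convergent* if Algorithm 1.1 converges strongly on every problem that satisfies A1–A4, B1 and B3 and has a strongly pseudomonotone $f_2$.

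**Corollary 3.1.** *The pair $(A,\omega)$ is convergent if and only if $I(A,\omega)=\infty$. In particular:*

(i) *If $\int_0^1dr/\omega(r)=\infty$, the pair is convergent for every $A$. If $A$ has bounded gaps, this condition is also necessary.*

(ii) *If $A$ is compact with singular values $s_1\ge s_2\ge\dots>0$, the pair is convergent if and only if*
$$\sum_k\frac{s_k}{\omega(s_k)}\Big(\frac{s_k}{s_{k+1}}-1\Big)=\infty.$$

*Proof.* Combine Theorems 3.1 and 3.2. For (i), use $\sigma_A(s)\ge s$ and $\phi(cs)\le c^2\phi(s)$ for $c\ge1$. For (ii), note that $\sigma_A=s_k$ on $(s_{k+1},s_k]$. □

**Remark 3.1.** Faster decay of the singular values can help. Let $s_k=\exp(-p^k)$ with $p>1$, and take $\omega(r)=\max\{1,r\}$. Then A1–A4, B1 and B2 alone guarantee strong convergence exactly when $p\ge2$.

## 4. APPLICATIONS TO SPLIT OPTIMIZATION PROBLEMS

Let $f_2(y,y')=G(y')-G(y)$, where $G$ is convex and $G(\bar y)=0$. Then B2 says that $G(y)\ge\nu\|y-\bar y\|^2$. The rotations of Lemma 3.3 are no longer available, and the criterion changes. Put
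$$D(s)=\max\Big\{1,\ \max_{\sigma\in\Sigma}\min\{s+\log(\sigma\omega(\sigma)),\,-s-2\log\sigma\}\Big\},\qquad J(A,\omega)=\int_0^\infty\frac{ds}{D(s)^2}.$$
The inner maximum is attained, and $D$ is $1$-Lipschitz. Weighting the two entries of the minimum by $2/3$ and $1/3$ shows that $D(s)\le s/3+K$ for $s\ge0$.

**Theorem 4.1.** *Fix $A$, $\omega$ and the parameters. Algorithm 1.1 converges strongly from all starting points, on all problems that satisfy A1–A4 and B1–B3 with $f_2$ of the above form, if and only if $J(A,\omega)=\infty$. When $J(A,\omega)<\infty$, there is a counterexample with $C=H_1$, $Q=H_2$, $f_1=0$ and a strongly convex $G$.*

*Proof.* **Sufficiency.** Suppose that $\ell>0$ in Lemma 3.1. Since $Aw_n\to\bar y$, we have $u_n=Aw_n$ for large $n$. Also $0\le G(u_n)\le\psi_n$.

For a large integer $j$, the steps $t_n$ with $e^j\le T_n<e^{j+1}$ have sum at least $e^j$. Let $n_j$ minimize $\psi_n$ among these indices. Then $\sum_je^j\psi_{n_j}<\infty$. Sum (3.3) with $q=w_{n_j}$, using $\langle v_n,u_{n_j}-u_n\rangle\le\psi_{n_j}+\varepsilon_n$:
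$$\|p_{n_{j+1}}-w_{n_j}\|^2\le\|d_{n_j}\|^2+2e^{j+2}\psi_{n_j}+\sum_{n_j\le n<n_{j+1}}(\zeta_n+2t_n\varepsilon_n).$$
Hence $Y_j=w_{n_j}-x^+$ satisfies
$$\sum_j\|Y_{j+1}-Y_j\|^2<\infty,\qquad\|Y_j\|\to\ell,\qquad\|AY_j\|^2=o(e^{-j}).\tag{4.1}$$

For large $j$, define $r_j$ by $r_j\omega(r_j)=e^{-j}$. Testing the subgradient inequality at $\bar y+r_jv_n/\|v_n\|$ gives $r_j\|v_n\|\le Le^{-j}+\psi_n$. Hence $r_j\|\xi_{n_j}\|\le K$. Fix a sufficiently small $c\in(0,1)$, and put $\Sigma_j=\Sigma\cap[cr_j,e^{-j/2}]$. By Lemma 3.1(iv) and (4.1),
$$\|Y_j-E(\Sigma_j)Y_j\|\le\ell/8\quad\text{for large }j.$$

If $\sigma\in\Sigma_{j-m}\cap\Sigma_{j+m}$, then $\sigma\omega(\sigma)\ge c^2e^{m-j}$ and $\sigma^2\le e^{-j-m}$, so $D(j)\ge m+2\log c$. The two sets are therefore disjoint for $m=m_j=\lfloor D(j)-2\log c\rfloor+1$. We have $m_j\le KD(j)$ and $j-m_j\to\infty$. It follows that $\|Y_{j+m_j}-Y_{j-m_j}\|\ge\ell/2$ for large $j$.

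Thus the maximal function of the sequence $\|Y_{i+1}-Y_i\|$, extended by zero, is at least $1/(KD(j))$ for large $j$. Lemma 2.4 and (4.1) give $\sum D(j)^{-2}<\infty$. Since $D\ge1$ is Lipschitz, $J(A,\omega)<\infty$.

**Necessity.** Let $J(A,\omega)<\infty$. Then $D(s)\to\infty$. Choose $s_1\ge0$ with $D\ge16$ on $[s_1,\infty)$, and put
$$W_k=D(s_k)/4,\qquad s_{k+1}=s_k+W_k.$$
On $[s_k,s_{k+1}]$ we have $3W_k\le D\le5W_k$, so $\sum1/W_k<\infty$.

Let $\sigma_k\in\Sigma$ attain $D(s_k)$. We may take $\{\sigma_k\}$ nonincreasing. Indeed, suppose that a maximizer at $s_{k+1}$ exceeds $\sigma_k$. At $(s_{k+1},\sigma_k)$, the second entry of the minimum then exceeds $D(s_{k+1})$, and the first is at least $D(s_k)+W_k\ge D(s_{k+1})$. So $\sigma_k$ is also a maximizer. By the definition of $D$,
$$\sigma_k^2\le e^{-s_{k+1}-3W_k},\qquad\sigma_{k+1}\omega(\sigma_{k+1})\ge e^{2W_k-s_k}.\tag{4.2}$$

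Choose unit vectors $e_k\in\operatorname{ran}E[\sigma_k/2,2\sigma_k]$ that coincide for equal values of $\sigma_k$ and are orthogonal for distinct values. This is possible because the distinct values have disjoint neighbourhoods. On $I_k=[e^{s_k},e^{s_{k+1}})$, let $Z=e_k$ if $e_{k+1}=e_k$. Otherwise, let
$$Z(t)=\cos\vartheta\;e_k+\sin\vartheta\;e_{k+1},\qquad\vartheta=\frac{\pi(\log t-s_k)}{2W_k}.$$
Put $V=-A|A|^{-2}\dot Z$, using right derivatives. Then $\dot Z=-A^*V$ and $\langle V,AZ\rangle=0$. On $I_k$,
$$\|\dot Z(t)\|\le\frac8{tD(\log t)},\qquad\|V(t)\|\le\frac1{t\sigma_{k+1}}\le\omega(\sigma_{k+1}).\tag{4.3}$$

Let $\Theta(r)=\int_0^r\omega$ and $\Theta^*(a)=\sup_{r\ge0}(ar-\Theta(r))$. If $0\le a\le\omega(\sigma)$, the supremum may be restricted to $r\le\sigma$, where $\Theta(r)\ge r^2\omega(\sigma)/(2\sigma)$. Hence $\Theta^*(a)\le a^2\sigma/(2\omega(\sigma))$. From (4.2) and (4.3),
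$$\int_{I_k}\Theta^*(\|V\|)\,dt\le e^{-2W_k},\qquad\int_{I_k}\|AZ\|^2dt\le4e^{-3W_k}.\tag{4.4}$$
Both bounds are summable in $k$.

Define the Lipschitz convex function $G_0(y)=\sup_t\langle V(t),y\rangle_+$. For $t\le t'$, the formula for $Z$ gives
$$\langle V(t),AZ(t')\rangle=-\langle\dot Z(t),Z(t')\rangle\le0.$$
For $t=t'e^h$ with $h>0$, use (4.3) and $D(s')\le(1+|s-s'|)D(s)$ to get
$$\langle V(t),AZ(t')\rangle=\langle\dot Z(t),Z(t)-Z(t')\rangle\le\frac{64\,h(1+h)^2e^{-h}}{t'D(\log t')^2}.$$
Hence $\int G_0(AZ)\,dt\le KJ(A,\omega)<\infty$.

Finally, put
$$G(y)=\tfrac12\|y\|^2+\inf_{w\in H_2}\{G_0(w)+\Theta(\|y-w\|)\}.$$
This function is strongly convex, $G(0)=0$, and $\|y\|^2/2\le G(y)\le2\|y\|\omega(\|y\|)$ for $y\ne0$. In particular, it is bounded on bounded sets, and A1–A4 and B1–B3 hold. Moreover, $G(y)\ge\langle V,y\rangle-\Theta^*(\|V\|)$. For $v\in\partial_\varepsilon G(y)$ we conclude that
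$$\langle v-V,y-AZ\rangle\ge G(y)-G(AZ)-\varepsilon-\langle V,y\rangle\ge-\varepsilon-G(AZ)-\Theta^*(\|V\|).$$
Since $G\le G_0+\|\cdot\|^2/2$, (4.4) shows that $\chi=G(AZ)+\Theta^*(\|V\|)$ is integrable. Lemma 3.2 applies after a time shift. □

**Remark 4.1.** Let $A$ have bounded gaps, and put $r=e^{-s/2}$ and $\Lambda=\omega(r)/r$. Considering $\sigma\le r$ and $\sigma\ge r$ separately gives $D(s)\le\max\{1,\log\Lambda\}$. For large $s$, the choice $\sigma=\sigma_A(r\Lambda^{-1/4})$ gives $D(s)\ge\frac12\log\Lambda-K$.

Hence $\omega(r)=r\log^2(1/r)$ has $J=\infty$ but $I<\infty$. It guarantees norm convergence for minimization, but not for strongly monotone variational inequalities. For $\omega(r)=r^a$ with $0\le a<1$, both integrals are finite.

## 5. CONCLUSIONS

Under the interior condition B1, strong pseudomonotonicity of the second bifunction does not by itself make the inertial projection method converge in norm. The additional requirement is exactly (1.1), which balances the growth of the bifunction against the spectral gaps of $A$. It does not depend on the admissible inertial, relaxation or step-size parameters, and for operators with bounded gaps it is Osgood's condition. Convex minimization obeys the weaker requirement of Theorem 4.1. Problems that do not satisfy B1 are not covered by our convergence theorems.
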